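# Randomized Asymmetric Chain of LoRA at the Speed of Full Fine-Tuning: Rates Governed by the Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation makes each step of fine-tuning cheaper, but it may increase the number of steps. For RAC-LoRA, a chain of randomly sketched rank-$r$ updates of an $m\times n$ matrix, Malinovsky et al. (2024) bound the squared gradient norm by $2(m/r)L\Delta/T$. This is $m/r$ times the bound for full fine-tuning. We prove that, with Gaussian sketches, the same iteration tolerates much longer steps. The coefficient $mL/r$ improves to $3L+\kappa\tau_m/r$, where $\tau_m\le mL$ bounds the sum of the $m$ largest positive Hessian eigenvalues at each point. The factor $\kappa$ equals $4$ for convex losses and is logarithmic in $\min\{m,n\}$ in general. We need neither continuity of the Hessian nor a matrix that dominates the Hessians at different points. The new coefficient is optimal for this iteration up to $O(\kappa)$. We also prove that a fully trained link is, in expectation, at least as good as a global proximal step on all parameters, even for non-convex losses. If the Hessian eigenvalues decay like $i^{-a}$ with $a>1$, the proximal stepsize is of order $(r/\kappa)^a/L$, and the exponent $a$ cannot be improved.

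## 1 Introduction

Large pre-trained models are usually specialized by further training on a target task. Updating every weight is expensive, because the gradient and the optimizer state are as large as the model.

**Parameter-Efficient Fine-Tuning.** A common remedy is to train only a few parameters at a time. This pays off only if the number of steps does not grow in proportion to the saving. We study when that is the case.

### 1.1 Low-Rank Adaptation

LoRA (Hu et al., 2021) adds a product $BA$ to a frozen matrix $W^0\in\mathbb R^{m\times n}$, where $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. Its asymmetric version draws one factor at random and trains the other (Zhu et al., 2024). We absorb the usual scaling constant into the trained factor.

### 1.2 Chains of Adapters

A single adapter cannot represent an update of high rank. Xia et al. (2024) therefore merge the adapter into the weights and start a new one. RAC-LoRA (Malinovsky et al., 2024) does this with asymmetric adapters and a fresh random factor each time. We call each round a *link*.

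## 2 Problem Formulation and Summary of Contributions

### 2.1 Problem Formulation

We minimize a loss $f:\mathbb R^{m\times n}\to\mathbb R$, starting from $W^0$. Matrices carry the Frobenius norm and inner product. The following assumption is in force throughout.

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz, and $f^\star=\inf f$ is finite.

We write $\Delta=f(W^0)-f^\star$. The point $\widetilde W^T$ is drawn uniformly from the iterates $W^0,\dots,W^{T-1}$.

### 2.2 What the Existing Theory Leaves Open

Let $H^t$ be the orthogonal projector onto the column space of the $t$-th random factor. The main theorem of Malinovsky et al. (2024, Theorem 5.3) concerns the iteration $W^{t+1}=W^t-\gamma H^t\nabla f(W^t)$. It states that

$$
\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2\Delta}{\lambda_{\min}(\mathbb EH)\,\gamma T}\qquad\text{for }0<\gamma\le\frac1L. \tag{1}
$$

Since $\operatorname{tr}H\le r$, the right side is at least $2mL\Delta/(rT)$. Related work does not remove this slowdown in the generality we seek.

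- Bernoulli-LoRA (Sokolov et al., 2025) extends (1) to sketches on both sides and to many gradient estimators. Its smooth rates keep the factor $1/\lambda_{\min}$. Mu and Klabjan (2025) and Wang et al. (2026) study a different problem, namely one adapter with both factors trained.
- The iteration is a structured form of random subspace descent (Kozak et al., 2021), which can be accelerated for convex objectives (Omiya et al., 2026). Sketched methods admit better constants when one fixed matrix dominates every Hessian (Li et al., 2024), and the trace of that matrix can replace the dimension (Zhang et al., 2024). Malladi et al. (2023) let the matrix depend on the iterate, but it must dominate the Hessians on a ball whose radius grows with the dimension. Yue et al. (2023) use pointwise spectral sums, and beyond quadratics they assume a Lipschitz Hessian. The idea that a trace should replace the dimension comes from these works.
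- For linear systems and Newton-type steps, spectral decay makes the gain from a larger sketch superlinear (Rodomanov and Kropotov, 2020; Dereziński and Rebrova, 2024). These results rest on a quadratic model. Larsen et al. (2022) study when a uniformly random subspace meets a sublevel set. The subspace searched by a link is far from uniform, because all $n$ columns share one sketch.

### 2.3 Contributions

Table 1 summarizes the results. The quantity $\Theta\le\kappa\tau_m$ and the eigenvalue bounds $\ell_i$ are defined in Section 5.1.

**Table 1.** Guarantees for Gaussian sketches. In the last row, $\eta$ is any positive number with $(\kappa+1)\sum_{i\le m}\ln(1+\eta\ell_i)\le r$.

| Link | Non-convex | PL factor per link |
|---|---|---|
| Gradient step (Malinovsky et al., 2024) | $2(mL/r)\Delta/T$ | $1-r\mu/(mL)$ |
| Gradient step (Theorems 5.3, 5.5) | $2(3L+\Theta/r)\Delta/T$ | $1-\mu/(3L+\Theta/r)$ |
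| Exact solve (Theorem 5.8) | $2(L+1/\eta)\Delta/T$ | $1/(1+\eta\mu)$ |

- **Longer steps.** We prove (1) for all $\gamma\le\max\{1/L,\ m/(3rL+\Theta)\}$, with no further assumption on $f$. The resulting rate is never worse than the original one. It matches the rate of full gradient descent up to a constant once $r\ge\Theta/L$.
- **Trained links.** The analysis of Malinovsky et al. gives no benefit for taking several steps within a link. We show that solving the subproblem can give a speedup that is superlinear in the rank.
- **Lower bounds.** We show that the rate for gradient links is optimal up to $O(\kappa)$, and that the power of $r$ for trained links is optimal.

To our knowledge, these are the first such rates for low-rank chains that use only the pointwise Hessian spectrum.

**Techniques.** We embed the sketched step in a continuous martingale, a device familiar from probability (Eldan et al., 2020). Our addition is to reveal the sketch in stages ordered by the singular values of the step. The convex case uses standard decoupling (de la Peña and Giné, 1999). For trained links we add one column at a time, in the spirit of the analysis of randomly pivoted Cholesky by Chen et al. (2025). Moreau envelopes take the place of their Schur complements.

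## 3 A Closer Look at the Factor $m/r$

For a Gaussian sketch, $\frac mrHD$ is an unbiased estimate of a desired step $D$, with second moment $\frac mr\|D\|^2$. The proof of (1) charges all of this second moment at the largest curvature $L$. Yet the error is spread over many directions, and measured Hessians of neural networks have few large eigenvalues (Ghorbani et al., 2019).

**Correlation with the sketch.** For a quadratic loss one can simply average the curvature over the sketch. In general, Taylor's remainder involves the Hessian at a point that depends on the sketch, so its top eigenvectors may align with the error.

**A common upper bound loses the gain.** The Hessian of $z\mapsto\ln\sum_ie^{z_i}$ is $\operatorname{diag}(q)-qq^\top$, where $q=\operatorname{softmax}(z)$. Its trace is at most $1$ everywhere. A matrix that dominates all these Hessians must dominate $\frac14(e_i-e_j)(e_i-e_j)^\top$ for every $i\ne j$. Testing on disjoint pairs shows that its trace is at least $\frac12\lfloor m/2\rfloor$. So we have to work with the Hessian at each point separately.

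## 4 The Method

We treat left sketches with $1\le r\le m$. Right sketches follow by transposition.

> **Algorithm 1** (RAC-LoRA of Malinovsky et al., 2024, with Gaussian sketches). For $t=0,\dots,T-1$:
> 1. Draw $B^t\in\mathbb R^{m\times r}$ with fresh independent $\mathcal N(0,1)$ entries.
> 2. Choose $A^t$ to decrease $A\mapsto f(W^t+B^tA)$.
> 3. Set $W^{t+1}=W^t+B^tA^t$.

**Definition 4.1 (Gradient link).** Take $A^t=-\gamma\,((B^t)^\top B^t)^{-1}(B^t)^\top\nabla f(W^t)$. Then

$$
W^{t+1}=W^t-\gamma H^t\nabla f(W^t),\qquad \mathbb EH^t=\tfrac rmI. \tag{2}
$$

**Definition 4.2 (Trained link).** A link is trained to accuracy $\delta\ge0$ if

$$
f(W^{t+1})\le\inf_Af(W^t+B^tA)+\delta.
$$

Both definitions depend only on the column space of $B^t$. The results therefore cover every sketch whose column space is a uniformly random $r$-dimensional subspace.

## 5 Theory

### 5.1 A descent lemma for sketched steps

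By Rademacher's theorem, the Hessian exists at almost every $W$. It is a self-adjoint operator on $\mathbb R^{m\times n}$. Let $\lambda_1^+(W)\ge\lambda_2^+(W)\ge\cdots$ be the positive parts of its eigenvalues.

**Definition 5.1.** For $1\le k\le m$, let

$$
\ell_k=\operatorname*{ess\,sup}_W\lambda_k^+(W),\qquad
\tau_k=\operatorname*{ess\,sup}_W\sum_{i=1}^k\lambda_i^+(W),
$$

$$
\tau_{\rm col}=\operatorname*{ess\,sup}_W\max_{\|v\|=1}\sum_{i=1}^m\big\langle e_iv^\top,\nabla^2f(W)\,e_iv^\top\big\rangle .
$$

With $J=\lfloor\log_2\min\{m,n\}\rfloor$, set

$$
\Theta=\tau_m+5\sum_{j=0}^J\tau_{2^j},\qquad\kappa=6+5J.
$$

If $f$ is convex, set instead $\Theta=4\tau_{\rm col}$ and $\kappa=4$.

These quantities are always finite, since $\tau_k\le kL$ and $\tau_{\rm col}\le\tau_m$. In both cases,

$$
\Theta\le\kappa\tau_m\qquad\text{and}\qquad\Theta\le11mL.
$$

Our replacement for $mL/r$ is

$$
L_r=\min\Big\{\frac{mL}r,\ 3L+\frac\Theta r\Big\}.
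$$

**Lemma 5.2.** Let $B\in\mathbb R^{m\times r}$ be standard Gaussian, and let $H$ project onto its column space. For all $W,D\in\mathbb R^{m\times n}$,

$$
\mathbb Ef\big(W+\tfrac1rBB^\top D\big)\le f(W+D)+\frac\Theta{2r}\|D\|^2, \tag{3}
$$

$$
\mathbb Ef\big(W+\tfrac mrHD\big)\le f(W)+\langle\nabla f(W),D\rangle+\frac{L_r}2\|D\|^2. \tag{4}
$$

The proof is in Appendix A.

### 5.2 Convergence results for gradient links

**Theorem 5.3.** Let Assumption 2.1 hold, and let

$$
0<\gamma\le\frac m{rL_r}=\max\Big\{\frac1L,\ \frac m{3rL+\Theta}\Big\}.
$$

Then the iterates (2) satisfy

$$
\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2\Delta}{(r/m)\gamma T}.
$$

At the largest allowed stepsize,

$$
\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2L_r\Delta}T\le\Big(3L+\frac{\kappa\tau_m}r\Big)\frac{2\Delta}T .
$$

For convex losses, and for all losses when $n=1$, the last bound has no explicit dependence on the dimension. A linear rate follows under the usual condition.

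**Assumption 5.4 (Polyak-Łojasiewicz, PL).** There is $\mu>0$ such that $\|\nabla f(W)\|^2\ge2\mu(f(W)-f^\star)$ for all $W$.

**Theorem 5.5.** Let Assumptions 2.1 and 5.4 hold, and let $0<\gamma\le m/(rL_r)$. Then the iterates (2) satisfy

$$
\mathbb Ef(W^T)-f^\star\le\big(1-\gamma\mu\tfrac rm\big)^T\Delta .
$$

At the largest allowed stepsize, the factor is $1-\mu/L_r$.

The improvement carries over to stochastic gradients.

**Corollary 5.6.** In (2), replace $\nabla f(W^t)$ by a conditionally unbiased estimate that has variance at most $\nu^2$ and is independent of $B^t$. If $\eta=\gamma r/m\le1/L_r$, then

$$
\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2\Delta}{\eta T}+\eta L_r\nu^2 .
$$

These three results are proved in Appendix B.

### 5.3 Convergence results for trained links

For $\eta>0$, the Moreau envelope of $f$ is

$$
f_\eta(W)=\min_{V\in\mathbb R^{m\times n}}\Big\{f(V)+\frac{\|V-W\|^2}{2\eta}\Big\},
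$$

and we put $f_0=f$. The minimum is global and has no rank constraint.

**Theorem 5.7.** Let Assumption 2.1 hold. Suppose that $\eta>0$ satisfies

$$
\eta\,\Theta\le r\qquad\text{or}\qquad(\kappa+1)\sum_{i=1}^m\ln(1+\eta\ell_i)\le r. \tag{5}
$$

Then, for a standard Gaussian $B\in\mathbb R^{m\times r}$ and every $W$,

$$
\mathbb E\inf_Af(W+BA)\le f_\eta(W).
$$

**Theorem 5.8.** Let Assumption 2.1 and (5) hold, and let every link be trained to accuracy $\delta$. Then

$$
\mathbb E\big[f(\widetilde W^T)-f_\eta(\widetilde W^T)\big]\le\frac\Delta T+\delta,
\qquad
\mathbb E\|\nabla f(\widetilde W^T)\|^2\le2\Big(L+\frac1\eta\Big)\Big(\frac\Delta T+\delta\Big).
$$

If Assumption 5.4 also holds, then

$$
\mathbb Ef(W^T)-f^\star\le\frac\Delta{(1+\eta\mu)^T}+\Big(1+\frac1{\eta\mu}\Big)\delta .
$$

Both theorems are proved in Appendix C. The first bound in Theorem 5.8 is stronger than stationarity, because it compares the output with every other matrix, up to a quadratic penalty.

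**Remark.** For each $k$, the sum in (5) is at most $k\ln(1+\eta L)+\eta\sum_{k<i\le m}\ell_i$. So $k$ large eigenvalues cost only a logarithm each.

If $\ell_i\le Li^{-a}$ with $a>1$, the sum is at most

$$
\int_0^\infty\ln(1+\eta Lu^{-a})\,du=\frac{\pi(\eta L)^{1/a}}{\sin(\pi/a)}.
$$

We may then take

$$
\eta=\frac1L\Big(\frac{r\sin(\pi/a)}{\pi(\kappa+1)}\Big)^a. \tag{6}
$$

For large enough $r$ this exceeds $1/L$, and the PL rate per link is faster than the standard rate per step of full gradient descent.

### 5.4 Lower bounds

**Theorem 5.9.** Fix $L,\Delta,\gamma>0$, $T\ge1$ and $\bar\tau\in[L,mL]$. There are a convex loss satisfying Assumption 2.1 with $\tau_m\le\bar\tau$, and a starting point with gap $\Delta$, for which the iterates (2) obey

$$
\mathbb E\|\nabla f(\widetilde W^T)\|^2\ge\min\Big\{\frac{L\Delta}2,\ \Big(L+\frac{\bar\tau}r\Big)\frac\Delta{48T}\Big\}.
$$

Thus the coefficient in Theorem 5.3 is optimal up to $O(\kappa)$ over all constant stepsizes. The choice $\bar\tau=mL$ shows that the factor $m/r$ is needed when nothing is known about the spectrum.

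**Theorem 5.10.** Let $m\ge2r+2$ and $\ell_1\ge\dots\ge\ell_m=\mu>0$. The loss $f(W)=\frac12\sum_i\ell_iW_{i1}^2$ satisfies Assumption 5.4. From $W^0=e_me_1^\top$, exactly trained links give

$$
\mathbb Ef(W^T)-f^\star\ge\Big(1+\frac\mu{\ell_{2r+1}}\Big)^{-2T}\Delta .
$$

For $\ell_i=Li^{-a}$ we have $1/\ell_{2r+1}=(2r+1)^a/L$, so the power of $r$ in (6) is optimal. Both lower bounds are proved in Appendix D.

## 6 Examples

We compute the constants for two standard losses with $m$ classes and inputs $x_1,\dots,x_N\in\mathbb R^n$. We report no numerical experiments.

### 6.1 A Convex Problem

Let $f$ be the average cross-entropy of the logits $Wx_j$. Put $q_j=\operatorname{softmax}(Wx_j)$ and $C_j=\operatorname{diag}(q_j)-q_jq_j^\top$. Then

$$
\langle Z,\nabla^2f(W)Z\rangle=\frac1N\sum_j(Zx_j)^\top C_j(Zx_j).
$$

We have $0\preceq C_j\preceq\frac12I$ and $\operatorname{tr}C_j\le1$. Hence Assumption 2.1 holds with $L=\frac12\lambda_{\max}(\frac1N\sum_jx_jx_j^\top)$, and $\tau_{\rm col}\le2L$. This gives

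$$
L_r\le(3+8/r)L.
$$

For any data and any number of classes, a rank-one chain is within a factor $11$ of the bound $2L\Delta/T$ for full gradient descent. The bound (1) loses a factor $m$.

### 6.2 A Non-Convex Problem

The expected cost of a softmax policy is

$$
f(W)=\frac1N\sum_j\langle c_j,\operatorname{softmax}(Wx_j)\rangle,\qquad c_j\in[0,1]^m,\quad\|x_j\|\le1.
$$

With $q=\operatorname{softmax}(z)$, the Hessian of $z\mapsto\langle c,q\rangle$ is

$$
\sum_iq_i\big(c_i-\langle c,q\rangle\big)(e_i-q)(e_i-q)^\top .
$$

Its nuclear norm is at most $\sum_iq_i\|e_i-q\|^2\le1$, so the same holds for $\nabla^2f$. We may take $L=1$, and $\tau_m\le1$. The coefficient $m/r$ in (1) becomes at most $3+(6+5\log_2m)/r$.

## 7 Conclusion

With Gaussian sketches, the cost of low rank in RAC-LoRA is controlled by the pointwise Hessian spectrum. Gradient links match full gradient descent once $r\ge\kappa\tau_m/L$, and trained links match full proximal steps.

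The results have four limits:

- They require uniformly distributed column spaces, whereas (1) allows other sketches.
- The lower bounds concern RAC-LoRA, not all algorithms.
- Training a link to global accuracy can be hard when the loss is non-convex.
- We do not know whether the logarithm in $\kappa$ is necessary for non-convex losses.

# Appendix

## A Analysis of a Sketched Step

### A.1 A single Gaussian column

Appendix C applies the main estimate to Moreau envelopes, which need not be differentiable. We therefore prove it for *semiconcave* functions $\phi$, meaning that $\phi-C\|\cdot\|^2$ is concave for some $C$.

We use the following form of Alexandrov's theorem (Evans and Gariepy, 2015, Sections 6.3–6.4). A semiconcave function has a second-order Taylor expansion almost everywhere. The resulting Hessian $\nabla^2\phi$ is the density of the absolutely continuous part of the distributional Hessian, and the singular part is negative semidefinite. Definition 5.1 therefore applies to $\phi$, and we write $\tau_k(\phi)$, $\tau_{\rm col}(\phi)$ and $\Theta(\phi)$.

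**Lemma A.1.** Let $\phi:\mathbb R^{m\times n}\to\mathbb R$ be semiconcave and bounded below, and let $b\sim\mathcal N(0,I_m)$. For all $W$ and $D$,

$$
\mathbb E\,\phi\big(W+(bb^\top-I)D\big)\le\phi(W)+\frac{\Theta(\phi)}2\|D\|^2 .
$$

*Proof.* **Step 1: smoothing.** For a self-adjoint operator $\mathcal A$,

$$
\sum_{i\le k}\lambda_i^+(\mathcal A)=\max\{\operatorname{tr}(\mathcal A\mathcal X):\ 0\preceq\mathcal X\preceq I,\ \operatorname{tr}\mathcal X\le k\}. \tag{7}
$$

This expression is convex and monotone in $\mathcal A$. So is the expression that defines $\tau_{\rm col}$.

Let $\rho$ be a smooth probability density with compact support. Since the singular part of the Hessian is negative semidefinite, $\nabla^2(\rho*\phi)\preceq\rho*\nabla^2\phi$. By Jensen's inequality, the Hessian of $\rho*\phi$ obeys the bounds $\tau_k(\phi)$ and $\tau_{\rm col}(\phi)$ at every point.

Convolution preserves lower bounds and convexity. Also $\rho*\phi\to\phi$ pointwise as the support of $\rho$ shrinks to zero. By Fatou's lemma, it suffices to treat smooth $\phi$. We abbreviate $\tau_k=\tau_k(\phi)$.

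**Step 2: revealing $b$ in stages.** Let $u_1,\dots,u_m$ be an orthonormal basis of left singular vectors of $D$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put $\sigma_i=0$ for $i>\min\{m,n\}$. Partition $\{1,\dots,m\}$ into

$$
I_j=\{i\le m:\ 2^j\le i<2^{j+1}\}\quad(0\le j\le J),\qquad I_{J+1}=\{i\le m:\ i\ge2^{J+1}\}.
$$

The last set may be empty, and $\sigma_{2^{J+1}}=0$.

Take independent standard Brownian motions $\beta_1,\dots,\beta_m$. For $0\le j\le J+1$ and $t\in[j,j+1]$, define

$$
b_t=\sum_{l<j}\sum_{i\in I_l}\beta_i(1)u_i+\sum_{i\in I_j}\beta_i(t-j)u_i,
\qquad
X_t=W+\big(b_tb_t^\top-\mathbb E[b_tb_t^\top]\big)D .
$$

Then $X_0=W$, and $X_{J+2}$ has the law of $W+(bb^\top-I)D$. By Itô's product rule, during stage $j$,

$$
dX_t=\sum_{i\in I_j}Z_i\,d\beta_i,\qquad Z_i=(u_ib_t^\top+b_tu_i^\top)D .
$$

**Step 3: the curvature met in one stage.** Let $u=\sum_{i\in I_j}a_iu_i$. Since $\|D^\top u\|\le\sigma_{2^j}\|a\|$,

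$$
\Big\|\sum_{i\in I_j}a_iZ_i\Big\|=\|ub_t^\top D+b_tu^\top D\|\le\xi_t\|a\|,
\qquad\xi_t:=\|D^\top b_t\|+\sigma_{2^j}\|b_t\| .
$$

Hence the positive semidefinite operator $\sum_{i\in I_j}Z_i\otimes Z_i$ has norm at most $\xi_t^2$ and rank at most $|I_j|$. With the convention $\tau_0=0$, formula (7) gives

$$
\sum_{i\in I_j}\langle Z_i,\nabla^2\phi(X_t)Z_i\rangle\le\tau_{|I_j|}\,\xi_t^2 .
$$

This holds on every sample path, so the dependence of the Hessian on $b_t$ does no harm.

Apply Itô's formula up to the time at which $b_t$ leaves a ball, and take expectations. Then let the radius grow. Since $\phi$ is bounded below, Fatou's lemma yields

$$
\mathbb E\phi(X_{J+2})\le\phi(W)+\frac12\sum_{j=0}^{J+1}\tau_{|I_j|}\int_j^{j+1}\mathbb E\xi_t^2\,dt. \tag{8}
$$

**Step 4: summing the stages.** We always have $\mathbb E\|D^\top b_t\|^2\le\|D\|^2$. For $j\le J$, we also have

$$
|I_j|\le2^j,\qquad\mathbb E\|b_t\|^2\le2^j(1+t-j),\qquad2^j\sigma_{2^j}^2\le\|D\|^2 .
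$$

The last inequality holds because the singular values are sorted. Therefore

$$
\int_j^{j+1}\mathbb E\xi_t^2\,dt\le2\|D\|^2+2\cdot\tfrac32\|D\|^2=5\|D\|^2 .
$$

In stage $J+1$ we have $\xi_t=\|D^\top b_t\|$, so the integral is at most $\|D\|^2$. Substituting in (8) gives the claim with the constant $\tau_m+5\sum_{j\le J}\tau_{2^j}$.

**Step 5: convex $\phi$.** Let $b'$ be an independent copy of $b$. The vectors $y=(b+b')/\sqrt2$ and $z=(b-b')/\sqrt2$ are independent standard Gaussians, and

$$
bb^\top-b'b'^\top=yz^\top+zy^\top .
$$

Use Jensen's inequality in $b'$, then convexity and the symmetry between $y$ and $z$:

$$
\mathbb E\phi\big(W+(bb^\top-I)D\big)\le\mathbb E\phi\big(W+(yz^\top+zy^\top)D\big)\le\mathbb E\phi\big(W+2yz^\top D\big).
$$

Condition on $w=2D^\top z$, and view $y$ as the value at time $1$ of a Brownian motion $y_t$. Itô's formula for $\phi(W+y_tw^\top)$, localized as above, gives

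$$
\mathbb E\big[\phi(W+yw^\top)\mid w\big]\le\phi(W)+\tfrac12\tau_{\rm col}(\phi)\|w\|^2 .
$$

Since $\mathbb E\|w\|^2=4\|D\|^2$, the claim holds with the constant $4\tau_{\rm col}(\phi)$. ∎

### A.2 Proof of Lemma 5.2

The loss $f$ is semiconcave and bounded below. Let $b_1,\dots,b_r$ be the columns of $B$. Then

$$
W+\tfrac1rBB^\top D=W+D+\sum_{c=1}^r(b_cb_c^\top-I)\frac Dr .
$$

Apply Lemma A.1 to one column at a time, conditioning on the others. Each application costs $\frac\Theta2\|D/r\|^2$. This proves (3).

For (4), use the polar decomposition $B=US^{1/2}$ with $S=B^\top B$. By rotational invariance, $U$ is independent of $S$. We have $H=UU^\top$ and $BB^\top=USU^\top$.

The matrix $S$ has mean $mI$. Its diagonal entries have variance $2m$, and its other entries have variance $m$. Together with sign symmetry, this gives $\mathbb E(S-mI)^2=m(r+1)I$. Put

$$
Y=W+\tfrac mrHD,\qquad E=\tfrac1rU(S-mI)U^\top D .
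$$

Then $Y+E=W+\frac1rBB^\top D$ and $\mathbb E[E\mid U]=0$. Moreover,

$$
\mathbb E\|E\|^2=\frac{m(r+1)}{r^2}\,\mathbb E\|U^\top D\|^2=\frac{r+1}r\|D\|^2\le2\|D\|^2 .
$$

Smoothness gives $f(Y+E)\ge f(Y)+\langle\nabla f(Y),E\rangle-\frac L2\|E\|^2$. Take expectations and use (3):

$$
\mathbb Ef(Y)\le f(W+D)+\frac12\Big(2L+\frac\Theta r\Big)\|D\|^2 .
$$

Since $f(W+D)\le f(W)+\langle\nabla f(W),D\rangle+\frac L2\|D\|^2$, we obtain (4) with the constant $3L+\Theta/r$.

The constant $mL/r$ comes from the argument of Malinovsky et al. Apply smoothness directly to the step $\frac mrHD$, which has mean $D$ and second moment $\frac mr\|D\|^2$. ∎

## B Analysis of Gradient Links

Throughout this section, $\eta=\gamma r/m\le1/L_r$.

### B.1 Proof of Theorem 5.3 and Corollary 5.6

Let $g^t$ be the gradient estimate, with $\nu=0$ for exact gradients. Write $\mathbb E_t$ for expectation given the history before link $t$.

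Condition on $g^t$ and apply (4) with $D=-\eta g^t$. Averaging over $g^t$ gives

$$
\mathbb E_tf(W^{t+1})\le f(W^t)-\eta\|\nabla f(W^t)\|^2+\frac{L_r\eta^2}2\big(\|\nabla f(W^t)\|^2+\nu^2\big).
$$

Since $\eta L_r\le1$,

$$
\mathbb E_tf(W^{t+1})\le f(W^t)-\frac\eta2\|\nabla f(W^t)\|^2+\frac{L_r\eta^2\nu^2}2. \tag{9}
$$

Take expectations, sum over $t<T$, and use $f(W^T)\ge f^\star$. Dividing by $\eta T/2$ proves both statements. ∎

### B.2 Proof of Theorem 5.5

With $\nu=0$, inequality (9) and Assumption 5.4 give

$$
\mathbb E_tf(W^{t+1})-f^\star\le(1-\eta\mu)\big(f(W^t)-f^\star\big).
$$

If $f$ is constant, there is nothing to prove. Otherwise this inequality, which is valid from any starting point, forces $1-\eta\mu\ge0$. Iterating it proves the theorem. ∎

## C Analysis of Trained Links

### C.1 Properties of the envelope

Let $s>0$. The minimum defining $f_s(W)$ is attained, and every minimizer $V$ satisfies

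$$
W=V+s\nabla f(V). \tag{10}
$$

We have $f^\star\le f_s\le f$, and $f_s$ is non-increasing in $s$. The function $f_s-\|\cdot\|^2/(2s)$ is an infimum of affine functions, so $f_s$ is semiconcave. It is convex if $f$ is. Minimizing over the intermediate point shows that $(f_s)_{s'}=f_{s+s'}$.

**Lemma C.1.** For all $s\ge0$,

$$
\tau_m(f_s)\le h(s):=\sum_{i=1}^m\frac{\ell_i}{1+s\ell_i}.
$$

*Proof.* The case $s=0$ is immediate, so let $s>0$. Let $\mathcal N$ be the null set of points $V$ at which $\nabla f$ is not differentiable or $\lambda_i^+(V)>\ell_i$ for some $i\le m$. The image of $\mathcal N$ under the Lipschitz map $V\mapsto V+s\nabla f(V)$ is also null.

By (10) and Alexandrov's theorem, almost every $W$ therefore has two properties: a minimizer $V$ lies outside $\mathcal N$, and $f_s$ has a second-order expansion at $W$. Fix such $W$ and $V$.

Let $\mathcal A$ be the positive part of $\nabla^2f(V)$, and let $\mathcal M=(I+s\mathcal A)^{-1}$. For every $Z$,

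$$
f_s(W+Z)\le f(V+\mathcal MZ)+\frac1{2s}\|V+\mathcal MZ-W-Z\|^2,
$$

with equality at $Z=0$. Compare the second-order expansions of the two sides at $Z=0$. Since $I-\mathcal M=s\mathcal A\mathcal M$, we get

$$
\nabla^2f_s(W)\preceq\mathcal M\mathcal A\mathcal M+\frac1s(I-\mathcal M)^2=\mathcal A(I+s\mathcal A)^{-1}.
$$

For $i\le m$, the $i$-th eigenvalue of the right side is at most $\ell_i/(1+s\ell_i)$. ∎

**Lemma C.2.** Under Assumption 5.4, $f_\eta(W)-f^\star\le(f(W)-f^\star)/(1+\eta\mu)$.

*Proof.* Fix $W$ and put $u(s)=f_s(W)-f^\star$ for $s>0$. This function is continuous, because it is finite and concave in $1/s$.

Let $V$ be a minimizer for the parameter $s$, and let $G=\nabla f(V)$. By (10) and the PL condition,

$$
u(s)=f(V)-f^\star+\frac s2\|G\|^2\le\frac{1+s\mu}{2\mu}\|G\|^2 .
$$

Using the same $V$ as a candidate for $s'>s$ gives

$$
u(s')\le u(s)-\frac{s(s'-s)}{2s'}\|G\|^2 .
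$$

So the upper right derivative of $u$ at $s$ is at most $-\frac12\|G\|^2\le-\mu u(s)/(1+s\mu)$. It follows that $(1+s\mu)u(s)$ is non-increasing. Compare its value at $\eta$ with its values as $s\downarrow0$, and use $u(s)\le f(W)-f^\star$. ∎

### C.2 Proof of Theorem 5.7

If $\eta\Theta\le r$, choose $A=B^\top D/r$, apply (3), and minimize over $D$.

Now assume the second condition in (5). If $\ell_1=0$, then $\Theta=0$ and the first case applies. So we may assume $h(s)>0$ for all $s$. Define

$$
s_0=0,\qquad s_{k+1}=s_k+\frac1{\kappa h(s_k)} .
$$

Let $F_k(W)=\mathbb E\inf_Af(W+B_kA)$, where $B_k$ has $k$ independent standard Gaussian columns. The infimum is upper semicontinuous in $(W,B_k)$ and lies in $[f^\star,f(W)]$, so $F_k$ is well defined.

We claim that $F_k\le f_{s_k}$. For $k=0$ both sides equal $f$. Suppose the claim holds for $k$, and let $b$ be the next column. Fix $D$, and set the row of $A$ that multiplies $b$ equal to $b^\top D$. The other columns are independent of $b$, so

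$$
\begin{aligned}
F_{k+1}(W)&\le\mathbb E\,F_k(W+bb^\top D)\\
&\le\mathbb E\,f_{s_k}\big(W+D+(bb^\top-I)D\big)\\
&\le f_{s_k}(W+D)+\frac{\kappa h(s_k)}2\|D\|^2 .
\end{aligned}
$$

The last line uses Lemma A.1 and the bound $\Theta(f_{s_k})\le\kappa\tau_m(f_{s_k})\le\kappa h(s_k)$ from Lemma C.1. Minimizing over $D$ gives

$$
F_{k+1}\le(f_{s_k})_{s_{k+1}-s_k}=f_{s_{k+1}},
$$

which proves the claim.

It remains to show that $s_r\ge\eta$. For $s\in[s_k,s_{k+1}]$ and each $i$,

$$
\frac{1+s\ell_i}{1+s_k\ell_i}=1+(s-s_k)\frac{\ell_i}{1+s_k\ell_i}\le1+\frac1\kappa .
$$

Hence $h(s)\ge\frac\kappa{\kappa+1}h(s_k)$ on this interval, and $\int_{s_k}^{s_{k+1}}h\ge\frac1{\kappa+1}$. Summing over $k<r$ gives

$$
\sum_{i=1}^m\ln(1+s_r\ell_i)=\int_0^{s_r}h(s)\,ds\ge\frac r{\kappa+1}\ge\sum_{i=1}^m\ln(1+\eta\ell_i).
$$

Thus $s_r\ge\eta$, and $F_r\le f_{s_r}\le f_\eta$. ∎

### C.3 Proof of Theorem 5.8

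By Theorem 5.7 and Definition 4.2,

$$
\mathbb E_tf(W^{t+1})\le f_\eta(W^t)+\delta. \tag{11}
$$

Therefore $\mathbb E[f(W^t)-f_\eta(W^t)]\le\mathbb E[f(W^t)-f(W^{t+1})]+\delta$. Averaging over $t<T$ gives the first bound.

By smoothness,

$$
f_\eta(W)\le\min_D\Big\{f(W)+\langle\nabla f(W),D\rangle+\frac{L+1/\eta}2\|D\|^2\Big\}=f(W)-\frac{\|\nabla f(W)\|^2}{2(L+1/\eta)} .
$$

So the second bound follows from the first.

Under the PL condition, (11) and Lemma C.2 give

$$
\mathbb E_tf(W^{t+1})-f^\star\le\frac{f(W^t)-f^\star}{1+\eta\mu}+\delta .
$$

Iterate this inequality and use $\sum_{t\ge0}(1+\eta\mu)^{-t}=1+1/(\eta\mu)$. ∎

## D Analysis of the Lower Bounds

### D.1 Proof of Theorem 5.9

Put $\eta=\gamma r/m$, $k=\lfloor\bar\tau/L\rfloor$ and $\Lambda=L\max\{1,k/r\}$. Since $kL\ge\bar\tau/2$, we have $\Lambda\ge\frac13(L+\bar\tau/r)$.

**Case $\eta\Lambda\ge2$.** Let $f(W)=\frac L2\sum_{i\le k}W_{i1}^2$, which has $\tau_m=kL\le\bar\tau$. Start at any point with $f(W^0)=\Delta$. By rotational invariance,

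$$
\mathbb E_tf(W^{t+1})=(1-2\eta L+\gamma^2L^2\omega)f(W^t),\qquad\omega=\sum_{i\le k}\mathbb EH_{i1}^2 .
$$

Jensen's inequality gives $\omega\ge\mathbb EH_{11}^2\ge r^2/m^2$.

The $m$ numbers $\mathbb EH_{i1}^2$ sum to $\mathbb EH_{11}=r/m$. Those with $i\ge2$ are equal, and the first is at least the average $r/m^2$. Hence $\omega\ge kr/m^2$ as well.

Together these bounds give $\gamma^2L^2\omega\ge\eta^2L\Lambda\ge2\eta L$. So $\mathbb Ef(W^t)\ge\Delta$ for every $t$, and

$$
\mathbb E\|\nabla f(W^t)\|^2=2L\,\mathbb Ef(W^t)\ge2L\Delta .
$$

**Case $\eta\Lambda<2$.** Let $\varepsilon^2=\min\{L\Delta,\ \Delta/(4\eta T)\}$. Take $f(W)=\psi(W_{11})$, where

$$
\psi(w)=\begin{cases}Lw^2/2,&|w|\le\varepsilon/L,\\ \varepsilon|w|-\varepsilon^2/(2L),&|w|>\varepsilon/L.\end{cases}
$$

This loss is convex and has $\tau_m=L$. Start from $W_{11}^0=\Delta/\varepsilon+\varepsilon/(2L)$. Then $f(W^0)=\Delta$ and $W^0_{11}-\varepsilon/L\ge\Delta/(2\varepsilon)$.

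While $W_{11}^t\ge\varepsilon/L$, the gradient has norm $\varepsilon$, and link $t$ lowers $W_{11}$ by $\gamma\varepsilon H_{11}^t$. By Markov's inequality,

$$
\Pr\Big[\gamma\varepsilon\sum_{t<T}H_{11}^t>\frac\Delta{2\varepsilon}\Big]\le\frac{2\eta T\varepsilon^2}\Delta\le\frac12 .
$$

So all $T$ gradients have norm $\varepsilon$ with probability at least $\frac12$. Therefore

$$
\mathbb E\|\nabla f(\widetilde W^T)\|^2\ge\frac{\varepsilon^2}2\ge\min\Big\{\frac{L\Delta}2,\ \frac{\Lambda\Delta}{16T}\Big\}.
$$

The lower bound on $\Lambda$ completes the proof. ∎

### D.2 Proof of Theorem 5.10

The PL condition holds because $\ell_i\ge\mu$ for all $i$.

Let $R=\operatorname{diag}(\sqrt{\ell_1},\dots,\sqrt{\ell_m})$ and $y^t=RW^te_1$, so that $f(W^t)=\frac12\|y^t\|^2$. An exact link gives $y^{t+1}=(I-P^t)y^t$, where $P^t$ projects onto the column space of $RB^t$. Changing the sign of one row of $B^t$ preserves its law, so $\mathbb EP^t$ is diagonal.

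Let $z_1,\dots,z_m\in\mathbb R^r$ be the rows of $B^t$, and let $M=\sum_{i<m}\ell_iz_iz_i^\top$. By the Sherman–Morrison formula,

$$
1-P^t_{mm}=\frac1{1+\mu\,z_m^\top M^{-1}z_m}.
$$

Since $m-1\ge2r+1$, we have $M\succeq\ell_{2r+1}\sum_{i\le2r+1}z_iz_i^\top$.

A standard $r\times r$ Wishart matrix with $d>r+1$ degrees of freedom has expected inverse $I/(d-r-1)$. Taking $d=2r+1$ gives $\mathbb E[z_m^\top M^{-1}z_m]\le1/\ell_{2r+1}$. By Jensen's inequality,

$$
1-\mathbb EP^t_{mm}\ge\Big(1+\frac\mu{\ell_{2r+1}}\Big)^{-1}.
$$

The links are independent and $\mathbb EP^t$ is diagonal, so $\mathbb Ey_m^T=(1-\mathbb EP^0_{mm})^Ty_m^0$. Finally,

$$
\mathbb Ef(W^T)\ge\frac12\big(\mathbb Ey_m^T\big)^2\ge\Big(1+\frac\mu{\ell_{2r+1}}\Big)^{-2T}\Delta .
$$

∎
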